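# The Sample Complexity of Sequential Tests for Statistical Sequence Matching in Large Databases

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine how many symbols a test must read to match two databases of $M$ sequences when $M$ is large. The unknown generating distributions are drawn from a density $f$ on the simplex over $d+1\ge4$ letters, and each sequence may be stopped separately. When every sequence has a match, the optimal expected number of symbols at error probability $\delta\to0$ is
$$(1+o(1))\,\gamma_d\Big(\int f^{1+2/d}\Big)M^{1+2/d}\log\frac M\delta ,$$
where $\gamma_d$ is the value of a convex program on a Poisson process. This holds at every rate of decay of $\delta$, and the converse is strong. The optimal test does not know $f$ and has error probability at most $\delta$ under every tuple of distributions. Tests with a common stopping time, including those of Zhou *et al.* (2025), need order $M^{1+4/d}$ symbols. Thus separate stopping reduces the average sequence length to about its square root. We then allow unmatched sequences, with $U$ denoting the product of their numbers in the two databases. Up to constants, the optimal average length is $M^{2/d}\log(M/\delta)+U^{2/d}$ when the number of matches is known, and $M^{2/d}\log(M/\delta)+(U/\delta)^{2/d}$ when it is unknown.

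## I. Introduction

Statistical sequence matching asks which sequences in two databases share a generating distribution. Unnikrishnan [1] introduced it as an extension of Gutman's classification problem [2], and it models the de-anonymization of users from their histograms [3]. Zhou *et al.* [4] refined the analysis of fixed-length tests and allowed the number of matches to be unknown.

Sequential tests were studied by Zhou, Wang, Wei and Wang [5], following work on sequential classification (see [6]). For a known number of matches they found the optimal mismatch exponent, a sum of Rényi divergences. For an unknown number they gave an achievability result and asked for a converse. Tests of lower complexity appear in [7]. These exponents concern a fixed number of sequences, all stopped at a common time.

De-anonymization, however, involves many users. Takbiri *et al.* [8] drew $M$ distributions from a density on the $d$-dimensional simplex and showed that identifying one given user takes sequences of length $M^{2/d+o(1)}$. In a Gaussian analogue, matching almost all users takes precision about $M^{2/d}$, while matching all of them takes about $M^{4/d}$ [9], [10]. These results are for non-sequential tests. Yavas, Huang, Tan and Scarlett [11] let the test choose which sequence to read. Building on [12], [13], they found the optimal cost for a fixed instance as the error probability tends to zero. That limit does not determine the cost of matching a large database at a given reliability.

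We determine this cost. It turns out that sequentiality changes the power of $M$.

### A. Main Contributions

We first consider complete matching, where every sequence has a partner. Firstly, we construct a non-parametric test and bound its cost on individual instances, with constants that do not depend on $M$. Secondly, we find the exact first-order cost for a random population and prove a strong converse, which also applies to tests that know the population density. Thirdly, we show that a common stopping time loses a factor of order at least $M^{2/d}/\log M$ at a fixed error probability.

We next allow unmatched sequences. We give upper and lower bounds that agree up to constants, jointly in the database sizes and the error probability, for both known and unknown numbers of matches. They show when the polynomial benefit of sequentiality persists.

Several ingredients have precedents. Allocating samples by a max-min program goes back to Chernoff [12]. We also use exploration followed by verification [14], successive elimination [15], and random-walk screening as in [16]. Logarithmic factors in the number of items are known, up to constants, for noisy ranking [17]. Our limit theorem is of the Beardwood–Halton–Hammersley type [18].

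### B. Organization for the Rest of the Paper

Section II formulates the problem. Sections III and IV state the results for complete matching and for a general number of matches. Sections V and VI give the main proofs, and Section VII concludes. The remaining proofs are in the Appendix.

## II. Problem Formulation

### Notation

Logarithms are natural. The alphabet $\mathcal X$ is finite and $d:=|\mathcal X|-1$. For fixed $p>0$, let $\mathcal P_p$ be the set of distributions whose masses are all at least $p$. Distances between distributions are measured by
$$h(P,Q):=2\|\sqrt P-\sqrt Q\|_2<3 .$$
The map $P\mapsto2\sqrt P$ places the simplex on a sphere in $\mathbb R^{d+1}$, and $\mathrm{vol}$ denotes surface measure there (the Fisher volume). Positive constants $c,C$ may change from line to line. They depend only on $d$, $p$ and, in the population model, $f$. We write $\asymp$ for equality up to such constants.

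### A. Case of Known Number of Matches

*1) System Model:* The databases contain $M_1=M\ge2$ and $M_2\le M$ independent i.i.d. sequences. There are $M_1+M_2-K$ users with distinct distributions $P_i$. Exactly $K$ users have one sequence in each database, and the others have a single sequence. Let $\mathcal M$ be the set of $K$ true pairs, and put
$$U:=(M_1-K)(M_2-K).$$

At each step a possibly randomized test chooses a sequence and reads its next symbol. It stops almost surely, after reading $T$ symbols in total, and outputs $\hat{\mathcal M}$. A *block* consists of previously unread symbols of one sequence. A test is *synchronous* if its final lengths in the two databases are $\lceil\alpha\tau\rceil$ and $\lceil\beta\tau\rceil$ for a stopping time $\tau$ and fixed $\alpha,\beta>0$. The tests of [1], [4], [5] are synchronous.

*2) Performance Metric:* A test is *$\delta$-correct* if $\Pr\{\hat{\mathcal M}\ne\mathcal M\}\le\delta$ for every instance with $K$ matches. Throughout,
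$$L:=\log(M/\delta).$$

In the *population model* $\mathbb P_K$, the matching is uniformly random and the users' distributions are i.i.d. with density $f$ relative to $\mathrm{vol}$. We assume that $f$ is continuous and vanishes outside $\mathcal P_p$, and that $d\ge3$. Define
$$T^*(K,\delta):=\inf\big\{\mathbb E_K[T]:\ \mathbb P_K\{\hat{\mathcal M}\neq\mathcal M\}\le\delta\big\}.$$
The tests in this infimum may depend on $f$ and need not be $\delta$-correct.

### B. Case of Unknown Number of Matches

Here the test knows only a lower bound $K$ on the number of matches. It must have error probability at most $\delta$ under $\mathbb P_{K'}$ for every $K\le K'\le M_2$. Let $T^*_{\rm uk}(K,\delta)$ be the infimum of $\max_{K'}\mathbb E_{K'}[T]$ over such tests.

## III. Main Results for Complete Matching

In this section $K=M_1=M_2=M$ unless stated otherwise, and $\mathbb P:=\mathbb P_M$.

### A. Preliminaries

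We use the scoring function of [4], [5]:
$$\mathrm{GJS}(P,Q,a,b):=\min_V\{aD(P\|V)+bD(Q\|V)\}.\tag{1}$$
The minimizer is $V=(aP+bQ)/(a+b)$. As a minimum of linear functions, GJS is nondecreasing, homogeneous and superadditive in $(a,b)$.

**Lemma 1.** The following hold uniformly in $a,b>0$, with $h=h(P,Q)$.

1. $\mathrm{GJS}(P,Q,a,b)\ge\dfrac{h^2}{4(1/a+1/b)}$.
2. If $P,Q\in\mathcal P_p$, then $\mathrm{GJS}(P,Q,a,b)=(1+O(h))\dfrac{h^2}{2(1/a+1/b)}$.
3. If $P,Q\in\mathcal P_p$ and each is moved by at most $\eta h$, where $\eta\le c$, then GJS changes by a factor $1+O(\eta)$.

Agrawal [19] proved that the type $\hat P$ of $n$ i.i.d. symbols from any $P$ satisfies
$$\mathbb E\,e^{tnD(\hat P\|P)}\le(1-t)^{-d},\qquad0\le t<1.\tag{2}$$
Since $D\ge h^2/4$, taking $t=1/2$ gives
$$\Pr\{h(\hat P,P)\ge x/\sqrt n\}\le2^de^{-x^2/8}.\tag{3}$$
We also use the standard bound
$$\|P^{\otimes n}-Q^{\otimes n}\|_{\rm TV}\le\sqrt n\,h(P,Q)/2.\tag{4}$$

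Write $h_{ij}:=h(P_i,P_j)$, $\Delta_i:=\min_{j\ne i}h_{ij}$ and $H:=\sum_i\Delta_i^{-2}$. The central quantity is the convex program
$$\Gamma:=\min\Big\{2\sum_ia_i:\ a_i\ge0,\ \ \mathrm{GJS}(P_i,P_j,a_i,a_j)\ge\tfrac12\ \text{ for all }i\ne j\Big\}.\tag{5}$$
By Lemma 1(1),
$$a_i,a_j\ge4/h_{ij}^2\quad\Longrightarrow\quad\mathrm{GJS}(P_i,P_j,a_i,a_j)\ge\tfrac12.\tag{6}$$
Together with Lemma 1(2), this gives $cH\le\Gamma\le8H$ for distributions in $\mathcal P_p$. Superadditivity gives
$$\mathrm{GJS}(P_i,P_j,n_i,m_j)+\mathrm{GJS}(P_j,P_i,n_j,m_i)\le\mathrm{GJS}(P_i,P_j,n_i+m_i,n_j+m_j).\tag{7}$$

For a finite set $S\subset\mathbb R^d$, the Euclidean counterpart of (5) is
$$\Gamma_0(S):=\inf\Big\{2\sum_{x\in S}a_x:\ a_x>0,\ \ \frac1{a_x}+\frac1{a_y}\le|x-y|^2\ \text{ for all }x\ne y\Big\}.$$
Let $\Pi$ be a Poisson process of unit intensity on $\mathbb R^d$, and let $\mathsf B_\ell$ be the ball of radius $\ell$. Put
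$$\gamma_d(\ell):=\frac{\mathbb E\,\Gamma_0(\Pi\cap\mathsf B_\ell)}{|\mathsf B_\ell|},\qquad J(f):=\int f^{1+2/d}\,d\mathrm{vol}.$$

**Lemma 2.** For $d\ge3$, the limit $\gamma_d:=\lim_{\ell\to\infty}\gamma_d(\ell)$ exists and lies in $[2\mu_d,4\mu_d]$, where $\mu_d:=|\mathsf B_1|^{2/d}\int_0^\infty u^{-2/d}e^{-u}du$. In the population model, $\Gamma/M^{1+2/d}\to\gamma_dJ(f)$ in mean.

In the population model a union bound gives
$$\mathbb P_K\{\Delta_i\le t\}\le CMt^d.\tag{8}$$
For $d\le2$ the mean of $\Delta_i^{-2}$ is infinite, which is why that model assumes $d\ge3$.

### B. Sequential Test and Asymptotic Intuition

Suppose both sequences of user $i$ are read to length $n_i$. The odds in favor of exchanging users $i$ and $j$ are then about $\exp(-2\,\mathrm{GJS}(P_i,P_j,n_i,n_j))$. There are order $M$ neighboring pairs, so each should have odds about $\delta/M$. This suggests $n_i=La_i$, with $a$ solving (5).

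The difficulty is that (5) must be learned at cost $o(\Gamma L)$, which is too little to estimate all users reliably. The test must therefore keep the effects of bad estimates local. It handles the affected users with the following subroutine.

**Isolation.** Given a set of sequences, make them all active. In round $r=1,2,\dots$, read a block of length $4^r$ from each active sequence, and put $t_r:=2^{-r}\sqrt{32(L+r)}$. At the end of the round, a sequence retires with radius $t_r$ if at most one other active sequence has its block type within $10t_r$ of its own. Two sequences from different databases are a *candidate pair* if the distance between their last types is at most the sum of their radii.

**Lemma 3.** Let $L\ge L_0(d)$, and let $K$ be arbitrary. With probability at least $1-\delta/(4M^2)$, the candidate pairs are disjoint and include every true pair in the given set. The expected number of symbols read from a sequence of user $i$ is at most $C\Delta_i^{-2}(L+\log(3/\Delta_i))$.

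The test uses $s:=L^{1/4}$, $B:=\lceil L^{6(d+1)}\rceil$ and $R:=\lceil2L^2\rceil$.

**Stage 1 (pilot).** In round $r=1,\dots,R$, read a block of length $4^r$ from each active sequence. A sequence retires at the end of the round if, among the other active sequences of both databases,

- at most one has its block type within $s2^{-r}$ of its own, and
- at most $2B$ have their block types within $L^22^{-r}$ of its own.

Any remaining sequences retire in round $R$. For a sequence $v$, let $r_v$ be its last round, $\tilde P_v$ its last type, and $\sigma_v:=s2^{-r_v}$. *Propose* the pair $(u,v)$ if each of $\tilde P_u,\tilde P_v$ is the unique nearest type to the other in the opposite database.

**Stage 2 (allocation).** Over the sequences of the first database, minimize $\sum_ua_u$ subject to $a_u\ge0$ and
$$\mathrm{GJS}(\tilde P_u,\tilde P_w,a_u,a_w)\ge\tfrac12\quad\text{whenever}\quad h(\tilde P_u,\tilde P_w)\ge\tfrac14\max\{\sigma_u,\sigma_w\}.\tag{9}$$
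By (6), $a_u=64\sigma_u^{-2}$ is feasible. For $v$ in the second database, set $a_v:=a_u$ if $(u,v)$ was proposed, and $a_v:=0$ otherwise.

**Stage 3 (verification).** From every sequence $v$, read a block of length
$$n_v:=\lceil(L+L^{8/9})a_v\rceil+4^{r_v},$$
with type $\hat P_v$. For $u,v$ in opposite databases, put $G(u,v):=\mathrm{GJS}(\hat P_u,\hat P_v,n_u,n_v)$. Accept a proposed pair $(u,v)$ if $G(u,v')$ and $G(u',v)$ are at least $\theta:=(L+\sqrt L)/2$ for all $v'\ne v$ and $u'\ne u$.

**Stage 4 (completion).** Apply isolation to the sequences outside accepted pairs. Output the accepted pairs and the candidate pairs.

The test uses neither $f$ nor $p$.

### C. Results and Discussions

**Theorem 1.** Let $d\ge1$. The test is $\delta$-correct whenever $L\ge L_0(d)$. If also $L\ge C$, all $P_i\in\mathcal P_p$, and $\min_i\Delta_i\ge e^{-L^2}$, then
$$\mathbb E[T]\le\big(1+CL^{-1/9}\big)\,\Gamma\log\frac M\delta .$$
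The constant $C$ depends only on $d$ and $p$.

**Theorem 2.** In the population model, let $M\to\infty$ and let $\delta=\delta_M\in(0,1]$ be arbitrary. Put
$$T_\delta:=\gamma_d\,J(f)\,M^{1+2/d}\log\frac M\delta .$$

1. The test above satisfies $\mathbb E[T]\le(1+o(1))T_\delta$.
2. Any tests with $\mathbb P\{\hat{\mathcal M}\ne\mathcal M\}\le\delta$ satisfy, for every $\epsilon>0$,
$$\mathbb P\{\hat{\mathcal M}=\mathcal M,\ T\le(1-\epsilon)T_\delta\}\to0 .$$

In particular, $T^*(M,\delta)=(1+o(1))T_\delta$ whenever $\delta\to0$.

We make three remarks.

Firstly, universality is free to first order. The converse permits knowledge of $f$ and constrains only the average error. The test attains the same cost without $f$ and is $\delta$-correct on every instance.

Secondly, there is a sharp threshold under a deterministic total budget. Taking $\delta=1$ shows that every test limited to $(1-\epsilon)\gamma_dJ(f)M^{1+2/d}\log M$ symbols succeeds with vanishing probability. For $\delta=1/\log M$, the two parts together force $T/T_\delta\to1$ in probability for our test. Truncating it at $(1+\epsilon)\gamma_dJ(f)M^{1+2/d}\log M$ symbols therefore gives success probability tending to one.

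Thirdly, $\Gamma$ is the hardness parameter of [11] for complete matching. That parameter is the least $\sum_i(n_i+m_i)$ such that $\sum_i\mathrm{GJS}(P_i,P_{\pi(i)},n_i,m_{\pi(i)})\ge1$ for every permutation $\pi\ne\mathrm{id}$. By (7), any such allocation makes $a=(n+m)/2$ feasible in (5). Conversely, $n=m=a$ is admissible because $\pi$ moves at least two indices. The cost for a fixed instance is thus asymptotic to $\Gamma\log(1/\delta)$. Theorem 2 shows that large databases add $\Gamma\log M$, with coefficient exactly one.

### D. Benefit of Sequentiality

**Theorem 3.** Let $K\ge M/2$ and let $M$ be large. Every synchronous test with error probability at most $1/4$ under $\mathbb P_K$ has $\mathbb E_K[T]\ge cM^{1+4/d}$, where $c$ may also depend on $\alpha,\beta$.

The exponent $4/d$ is attained by a fixed-length test. At length $M^{4/d}\log^2M$, (3) puts all types within $O(M^{-2/d}(\log M)^{-1/2})$ of their distributions with high probability. By (8), distinct distributions are at least $M^{-2/d}(\log M)^{-1/4}$ apart with high probability, so thresholding distances succeeds.

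A common stopping time therefore leaves the power of $M$ unchanged, because every sequence must wait for the closest pair of users. With separate stopping times, all users can be matched at average length $M^{2/d+o(1)}$, the length needed in [8] to identify one.

## IV. Main Results for a General Number of Matches

### A. Sequential Test

Apply isolation to all sequences. If the candidate pairs are not disjoint, stop with an arbitrary output. Otherwise screen them at levels $k=1,2,\dots$ as follows.

Choose $b=b(d)$ with $2^{d+1}e^{-b^2/32}\le1/100$. A *trial* of a pair at level $k$ reads a block of length $4^k$ from each of its sequences. It succeeds if the two types are within $b2^{-k}$. The pair survives the level as soon as its successes at that level outnumber its failures. It is discarded if this has not happened after $\lceil L\rceil+k$ trials.

When $K$ is known, stop before the next level if at most $K$ pairs remain. When $K$ is only a lower bound, stop after the first level $k$ with $C_fU2^{-kd}\le\delta/2$, where $C_f$ is the constant in (18). In both cases output the remaining pairs.

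### B. Results and Discussions

**Theorem 4.** For all sufficiently large $M$, uniformly over $M/2\le K\le M_2\le M$ and $0<\delta\le1/4$,
$$T^*(K,\delta)\asymp M\Big(M^{2/d}\log\frac M\delta+U^{2/d}\Big),$$
$$T^*_{\rm uk}(K,\delta)\asymp M\Big(M^{2/d}\log\frac M\delta+\Big(\frac U\delta\Big)^{2/d}\Big).$$
The tests above attain these orders. The test for known $K$ is $\delta$-correct and does not use $f$.

The term $U^{2/d}$ is a search cost. Some two unmatched sequences from opposite databases have distributions about $U^{-1/d}$ apart. They resemble a true pair until they are read to length about $U^{2/d}$. Even when $K$ is known, finding them requires reading a constant fraction of the candidates to that length.

At fixed $\delta$, Theorems 3 and 4 give three regimes. If $U\le M$, the full benefit of Section III persists. If $U=M^u$ with $1<u<2$, the saving over synchronous tests is a factor $M^{(4-2u)/d+o(1)}$. If both databases have a positive fraction of unmatched sequences, no sequential test gains more than a polylogarithmic factor over a fixed-length test.

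## V. Proofs for Complete Matching (Theorems 1 and 2)

For the analysis, denote the two sequences of user $i$ by $X_i$ and $Y_i$. We take $L$ sufficiently large throughout.

### A. Achievability

*1) Error Probability:* Condition on Stage 1. This fixes at most $M$ proposed pairs and all lengths $n_v$. Accepting a pair $(X_i,Y_j)$ with $i\ne j$ requires both $G(X_i,Y_i)\ge\theta$ and $G(X_j,Y_j)\ge\theta$.

By (1), the sum of these two scores is at most the sum of $n_vD(\hat P_v\|P_v)$ over four independent blocks, where $P_v$ is the distribution of $v$. Using (2) with $t=1-1/L$, the probability that any false pair is accepted is at most
$$ML^{4d}e^{-(1-1/L)(L+\sqrt L)}\le\delta L^{4d}e^{2-\sqrt L}\le\delta/2 .$$
If none is accepted, the remaining sequences form true pairs. Lemma 3 shows that Stage 4 outputs exactly these pairs, except with probability at most $\delta/4$. The test is therefore $\delta$-correct.

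*2) Expected Number of Symbols:* Assume the remaining hypotheses of Theorem 1. Let $\rho_i$ be the distance from $P_i$ to its $B$-th nearest other user, with $\rho_i=\infty$ if $M\le B$. Define
$$\mathcal N_i:=\{k:h_{ik}\le L^3\rho_k\},\qquad\mathcal S_i:=\{k:h_{ik}\le L^3\Delta_i\}.$$
Both sets contain $i$. Call $i$ *crowded* if $\rho_i\le L^3\Delta_i$. Otherwise $|\mathcal S_i|\le B$.

**Lemma 4.** For every $i$ we have $|\mathcal N_i|\le L^C$. Moreover, $\sum_{i\ \rm crowded}\Delta_i^{-2}\le CL^{-4}H$.

*Step 1: Events.* Let $\mathcal G$ be the event that every block in Stages 1 and 3 has its type within $L^2/(4\sqrt n)$ of its distribution, where $n$ is the block length. Let $\mathcal A_j$ be the event that all such blocks of user $j$ are within $L^{1/8}/\sqrt n$. By (3),
$$\Pr(\mathcal G^c)\le CML^2e^{-L^4/128},\qquad\Pr(\mathcal A_j^c)\le CL^2e^{-L^{1/4}/8}.$$
We use three properties of users:

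- $j$ is *accurate* if $\mathcal A_j\cap\mathcal A_{j'}$ holds, where $j'$ is a fixed nearest neighbor of $j$.
- $i$ is *regular* if every user in $\mathcal N_i$ is accurate.
- $i$ is *good* if it is not crowded and every user in $\mathcal N_i\cup\mathcal S_i$ is regular.

By Lemma 4, each requirement involves at most $L^C$ events $\mathcal A_j$. Hence
$$\Pr\{i\text{ is not regular}\}\le L^{-5},\qquad\Pr\{i\text{ is not good}\}\le L^{-5}\ \text{ for uncrowded }i.\tag{10}$$

Since $64\sigma_u^{-2}$ is feasible in Stage 2, Stages 1 and 3 always read at most
$$CML4^R\le e^{2.8L^2}\tag{11}$$
symbols. Given these stages, a sequence of user $i$ costs at most $CL^2\Delta_i^{-2}$ in expectation in Stage 4. As $M\le e^L$ and $H\ge1/9$, the event $\mathcal G^c$ contributes at most $CH$ to $\mathbb E[T]$. We now work on $\mathcal G$ and put $\eta:=L^{-1/8}$.

*Step 2: Retirement rounds.* Every sequence $v$ of user $j$ satisfies
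$$\frac{\Delta_j}{4L^2}\le2^{-r_v}<\rho_j.\tag{12}$$
For the left inequality, consider the first $r$ with $2L^22^{-r}\le\Delta_j$. If $v$ is still active, the types of all other users are at distance at least $\frac32L^22^{-r}$ from its type, so it retires. This round precedes $R$, so forced retirement never occurs.

For the right inequality, suppose $\rho_j<\infty$ and consider the sequences of the users within $\rho_j$ of $P_j$. There are at least $2B+2$ of them. If all are active in a round with $2^{-r}\ge\rho_j$, their types are pairwise within $(2+L^2/2)2^{-r}\le L^22^{-r}$, so none retires. Induction on $r$ proves the claim.

If $j$ is accurate, then in addition
$$\sigma_v<2\Delta_j.\tag{13}$$
Indeed, while $s2^{-r}\ge2\Delta_j$, the four types of $j$ and $j'$ are pairwise within $\Delta_j+2\eta s2^{-r}\le s2^{-r}$. The same induction keeps all four active.

*Step 3: Regular users.* Let $i$ be regular and $k\ne i$. Every sequence $v$ of $i$ or $k$ satisfies
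$$\sigma_v\le2h_{ik},\qquad h(\tilde P_v,P_v)\le2\eta h_{ik},\qquad h(\hat P_v,P_v)\le2\eta h_{ik}.\tag{14}$$
For an accurate user this follows from (13), since $n_v\ge4^{r_v}$ makes both errors at most $\eta\sigma_v$. Otherwise the user is $k\notin\mathcal N_i$. Then (12) gives $2^{-r_v}<h_{ik}/L^3$, and (14) follows from $\mathcal G$.

By (14), the pair $(X_i,Y_i)$ is proposed, and the constraint between $X_i$ and $X_k$ is present in (9). Let $a^*$ solve (5). The allocation
$$a'_{X_j}:=(1+C\eta)a_j^*+64\sigma_{X_j}^{-2}\,\mathbf 1\{j\text{ is not regular}\}$$
is feasible in Stage 2. Constraints involving a regular user hold by (14) and Lemma 1(3), and the others hold by (6). Summing over both databases and using (12),
$$\sum_va_v\le(1+C\eta)\Gamma+CL^{7/2}\sum_{j\ \rm not\ regular}\Delta_j^{-2}.\tag{15}$$

*Step 4: Good users.* Let $i$ be good, and take $r$ with $\Delta_i/4<s2^{-r}\le\Delta_i/2$. Suppose a sequence $v$ of $i$ is active in round $r$. The types of users outside $\mathcal S_i$ are farther than $L^22^{-r}$ from its type. Those of the other users in $\mathcal S_i$ are at distance at least $\Delta_i-2\eta s2^{-r}>s2^{-r}$. Since $|\mathcal S_i|\le B$, the sequence retires. Hence
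$$4^{r_v}\le16\sqrt L\,\Delta_i^{-2}.\tag{16}$$

Next we show that $(X_i,Y_i)$ is accepted. Let $k\ne i$. If $k\in\mathcal N_i\cup\mathcal S_i$, both users are regular, so $a_{Y_i}=a_{X_i}$ and $a_{Y_k}=a_{X_k}$. Starting from (9), apply Lemma 1(3) and (14) to both the pilot types and the verification types. This gives
$$\min\{G(X_i,Y_k),G(X_k,Y_i)\}\ge\tfrac12(1-C\eta)(L+L^{8/9})\ge\theta .$$
For any other $k$, (12) and (13) show that all four block lengths are at least $L^6/h_{ik}^2$. By (14) and Lemma 1(1), both scores are at least $L^6/32\ge\theta$.

*Step 5: Total cost.* Apart from $(L+L^{8/9})a_v$, a sequence costs at most $4\cdot4^{r_v}$ symbols in Stages 1 and 3. Good users contribute $C\sqrt LH$ by (16), and they skip Stage 4. Every other user contributes at most $CL^4\Delta_i^{-2}$, including its expected cost in Stage 4. By Lemma 4 and (10), these latter contributions have expected sum at most $CH$. Using (10) in (15),
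$$\mathbb E[T]\le(L+L^{8/9})(1+C\eta)\Gamma+C\sqrt LH\le(1+CL^{-1/9})\Gamma L .$$
This proves Theorem 1. ∎

*3) Averaging over the Population:* By (8), the event $\mathcal D:=\{\min_i\Delta_i<e^{-L^2}\}$ has probability at most $CM^2e^{-3L^2}$. By (11), its contribution to the cost of Stages 1 and 3 is $o(1)$.

Lemma 3 bounds the conditional cost of Stage 4 by $CL\sum_i\Delta_i^{-11/5}$, and (8) gives $\mathbb E\Delta_i^{-11/4}\le CM$. By Hölder's inequality, the contribution of $\mathcal D$ to this stage is at most $CLM^2\,\mathbb P(\mathcal D)^{1/5}=o(1)$. Theorem 1 applies outside $\mathcal D$, and Lemma 2 yields part 1 of Theorem 2. ∎

### B. Converse

Put $\lambda:=M^{-1/d}$ and $\kappa:=\gamma_dJ(f)$, and fix $\epsilon\in(0,1/3)$. By reading extra symbols at the end, we may assume that every sequence is read to length at least $n_0:=\lceil\sqrt L\lambda^{-2}\rceil$. This adds $o(T_\delta)$ to $T$. It suffices to show that success with $T\le(1-3\epsilon)T_\delta$ has vanishing probability.

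*1) Posterior Odds:* Let $\pi$ be the posterior law of the matching given the final transcript, and put $Z:=(1-\pi(\mathcal M))/\pi(\mathcal M)$. Conditioning on the transcript gives, for $z>0$,
$$\mathbb P\{\hat{\mathcal M}=\mathcal M,\ Z\ge z\}\le\frac{\mathbb E[1-\pi(\hat{\mathcal M})]}z\le\frac\delta z.\tag{17}$$
We show that a small $T$ forces $Z\ge\delta e^{\epsilon L/2}$.

The sampling and stopping rules contribute the same factor to every likelihood. Hence the posterior of a matching is proportional to the product, over its pairs, of
$$w(u,v):=\int P(u)P(v)f(P)\,d\mathrm{vol}(P).$$
Here $P(u)$ is the probability under $P$ of the symbols read from $u$. Let $n_u$ and $\hat P_u$ now denote their number and type, and define $G$ from these. With $n=n_u+n_v$ and $V$ the pooled type,
$$w(u,v)=\hat P_u(u)\hat P_v(v)\,e^{-G(u,v)}\int e^{-nD(V\|P)}f(P)\,d\mathrm{vol}(P).$$
The last integral is at most $Cn^{-d/2}$, since $D\ge h^2/4$. It is at least $cf_0n^{-d/2}$ if $f\ge f_0/2>0$ within distance $n^{-1/2}$ of $V$.

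*2) Many Violated Constraints:* Let $n_i,m_i$ be the final lengths of $X_i,Y_i$, and set
$$a_i:=\frac{n_i+m_i}{2(1-\epsilon)L}.$$
Suppose $T\le(1-3\epsilon)T_\delta$. Then $2\sum_ia_i\le(1-2\epsilon)\kappa M\lambda^{-2}$.

Fix a large $A$. Call $\{i,j\}$ *violated* if $h_{ij}\le A\lambda$ and $\mathrm{GJS}(P_i,P_j,a_i,a_j)<1/2$. Let $W$ be any set of users that meets every violated pair. Add $4/(A\lambda)^2$ to every $a_i$. Add a further $4/\Delta_i^2$ whenever $i$ is within $A\lambda$ of $W$. By (6), the result is feasible in (5).

By volume comparison, at most $(3A^2)^{d+1}$ users with $\Delta_i\ge\lambda/A$ lie within $A\lambda$ of a given point. Therefore
$$\lambda^2\Gamma\le(1-2\epsilon)\kappa M+\frac{8M}{A^2}+8\lambda^2\!\!\sum_{i:\Delta_i<\lambda/A}\!\!\Delta_i^{-2}+8A^2(3A^2)^{d+1}|W|.$$
By (8), the third term has mean at most $CM/A$. It is thus at most $M/\sqrt A$ except with probability $C/\sqrt A$. By Lemma 2, $\lambda^2\Gamma\ge(1-\epsilon)\kappa M$ with high probability. Consequently, outside an event of probability $C/\sqrt A+o(1)$, every such $W$ has $|W|\ge\zeta M$, for a constant $\zeta=\zeta(A,\epsilon)>0$.

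*3) Removing Exceptional Users:* Let $W_0$ consist of the users $i$ for which at least one of the following holds:

- $f(P_i)<f_0$;
- $\Delta_i<L^{-1/16}\lambda$;
- some prefix of $X_i$ or $Y_i$ of length at least $n_0$ has its type farther than $L^{-1/8}\lambda$ from $P_i$;
- $n_i+m_i>L^2\lambda^{-2}$.

Choose $f_0>0$ so that the first condition has probability at most $\zeta/4$. The second has probability $o(1)$ by (8). Prefix types form a reverse martingale, so Doob's inequality bounds the mean of their largest squared Euclidean error beyond $n_0$ by $4/n_0$. Since $P_i\in\mathcal P_p$, the third condition has probability $O(L^{-1/4})$. The bound on $T$ allows only $O(M/L)$ users of the fourth kind. Hence $|W_0|\le\zeta M/2$, outside a further event of vanishing probability.

Take a maximal family of disjoint violated pairs outside $W_0$. Its members, together with $W_0$, meet every violated pair. The family therefore contains at least $\zeta M/4$ pairs. For each of them, (7) and Lemma 1(3) give
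$$G(X_i,Y_j)+G(X_j,Y_i)\le(1+CL^{-1/16})(1-\epsilon)L .$$
The pooled types are within $O(A\lambda)$ of $P_i$, so the lower bound on the integral applies by uniform continuity of $f$. All four lengths lie in $[\lambda^{-2},L^2\lambda^{-2}]$. Thus
$$\frac{w(X_i,Y_j)\,w(X_j,Y_i)}{w(X_i,Y_i)\,w(X_j,Y_j)}\ge cf_0^2L^{-2d}e^{-(1-\epsilon+o(1))L}.$$
Different pairs give different alternative matchings. Summing, and using $Me^{-L}=\delta$, gives $Z\ge\delta e^{\epsilon L/2}$ for large $M$.

By (17), the probability of success with $T\le(1-3\epsilon)T_\delta$ is at most $e^{-\epsilon L/2}+C/\sqrt A+o(1)$. Letting $M\to\infty$ and then $A\to\infty$ proves part 2 of Theorem 2. It follows that $\mathbb E[T]\ge(1-\delta-o(1))T_\delta$, which gives the final assertion. ∎

## VI. Proof for a General Number of Matches (Theorem 4)

### A. Achievability

By Lemma 3 and (8), isolation costs at most $CM^{1+2/d}L$ in expectation.

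*1) True Pairs:* By (3), a trial of a true pair succeeds with probability at least $0.99$. The expected number of its trials at any level is therefore at most $2$. By Chernoff's bound, it is discarded at level $k$ with probability at most $5^{-(L+k)}$. The probability that any true pair is ever discarded is at most $\delta/4$.

*2) False Pairs:* For distributions at distance $h>0$, a trial succeeds with probability
$$q_k(h)\le2^{d+1}\exp\big(-(2^kh-b)_+^2/32\big).$$
A simple random walk with upward probability $q$ reaches $+1$ with probability $\min\{1,q/(1-q)\}\le2q$. Two independent draws from $f$ are within $t$ of each other with probability at most $Ct^d$. Averaging therefore bounds the probability of surviving level $k$ by
$$\mathbb E[2q_k]\le C_f2^{-kd}.\tag{18}$$

When isolation succeeds, every false candidate consists of two unmatched sequences, and there are $U$ such pairs. Any other false pair becomes a candidate with probability at most $M^{-2}$, conditionally on the instance. The expected number of false pairs surviving level $k$ is thus at most $\min\{M,\,C(U+1)2^{-kd}\}$. Since $U\le M^2$ and $d\ge3$, all trials of false pairs cost at most
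$$C\sum_{k\ge1}(L+k)4^k\min\{M,\,M^22^{-kd}\}\le CM^{1+2/d}L .$$

*3) Known Number of Matches:* On every instance $q_k(h)\to0$, so each false pair is eventually discarded and the test stops. Its output is correct if isolation succeeds and no true pair is discarded. Hence it is $\delta$-correct. A further level is run only if a false pair remains, so the trials of true pairs cost at most
$$CM\sum_{k\ge1}4^k\min\{1,\,(U+1)2^{-kd}\}\le CM(U+1)^{2/d}.$$

*4) Unknown Number of Matches:* For every $K'\ge K$, there are at most $U$ pairs of unmatched sequences from opposite databases. By (18), the error probability is at most $\delta/4+\delta/4+\delta/2$. The last level $k$ satisfies $4^k\le C(1+(U/\delta)^{2/d})$, which gives the stated cost.

### B. Converse

Given a complete instance with $K$ users, one can simulate the unmatched sequences from $f$ and insert them at random positions. The resulting instance has law $\mathbb P_K$. Theorem 2 holds along every sequence of error levels, so for large $M$ and all $\delta\le1/4$,
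$$T^*_{\rm uk}(K,\delta)\ge T^*(K,\delta)\ge cM^{1+2/d}L.\tag{19}$$
It remains to obtain the terms involving $U$, so assume $U\ge1$. We need two facts.

First, take independent samples of sizes $k_1,k_2$ from $f$, and let $t\le1$. The number $N$ of cross pairs within distance $t$ satisfies $\mathbb EN\asymp k_1k_2t^d$ and $\operatorname{Var}N\le(1+C(k_1+k_2)t^d)\,\mathbb EN$. Chebyshev's inequality gives
$$\Pr\{N=0\}\le C\Big(\frac1{k_1k_2t^d}+\frac1{k_1}+\frac1{k_2}\Big).\tag{20}$$

Second, under $\mathbb P_{K+1}$, mark a uniformly chosen true pair $(u,v)$ without telling the test. Let $\mathcal M^-$ consist of the other $K$ pairs. Redrawing $P_v$ independently from $f$ produces $\mathbb P_K$, with the mark uniform among the $U$ unmatched cross pairs. Put $\psi(P):=\int_{h(P,Q)\le t}f(Q)\,d\mathrm{vol}(Q)\le Ct^d$. If an event $\mathcal E$ depends on sequence $v$ only through its first $n$ symbols, then (4) gives
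$$\big|\mathbb P_K\{\mathcal E,\ h(P_u,P_v)\le t\}-\mathbb E_{K+1}[\psi(P_u)\mathbf 1_{\mathcal E}]\big|\le C\sqrt n\,t^{d+1}.\tag{21}$$

*1) Known Number of Matches:* Suppose that, along a sequence with $M\to\infty$, tests with error at most $1/4$ have $\mathbb E_K[T]=o(MU^{2/d})$. By (19), $U/M\to\infty$, so both $M_1-K$ and $M_2-K$ tend to infinity. Markov's inequality lets us choose positive integers $n=o(U^{2/d})$ and $T_0=o(Mn)$ with $\mathbb P_K\{T>T_0\}\to0$.

Let $\mathcal E$ be the event that, within $T_0$ steps, the test either requests more than $n$ symbols of $v$ or stops and outputs $\mathcal M^-$. Under $\mathbb P_{K+1}$, the mark is uniform among the true pairs given the instance and the transcript. Hence
$$\mathbb P_{K+1}(\mathcal E)\le\frac{T_0/n+1}{K+1}\to0 .$$
Take $t=AU^{-1/d}$ with $A$ fixed. By a union bound over the marks and (21),
$$\mathbb P_K\{\hat{\mathcal M}=\mathcal M,\ T\le T_0,\ \text{some unmatched cross pair is within }t\}\le CUt^d\big(\mathbb P_{K+1}(\mathcal E)+\sqrt n\,t\big)\to0 .$$
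By (20), the probability that no such pair exists is at most $CA^{-d}+o(1)$. For large $A$ this contradicts the error bound. Thus $T^*(K,\delta)\ge cMU^{2/d}$.

*2) Unknown Number of Matches:* Take an admissible test with $\bar T:=\max_{K'}\mathbb E_{K'}[T]<\infty$. Put $n:=\lceil4\bar T/K\rceil$, which is at most $5\bar T/K$ by (19). Let $\mathcal E$ be the event that the test outputs $\mathcal M^-\cup\{(u,v)\}$ after reading at most $n$ symbols of $v$. Markov's inequality gives $\mathbb P_{K+1}(\mathcal E)\ge1/2$.

By continuity of $f$, for all small $t$ we have $\psi(P_u)\ge ct^d$ with probability at least $3/4$. Taking $t=c'/\sqrt n$ in (21), with $c'$ small enough, gives $\mathbb P_K(\mathcal E)\ge cn^{-d/2}$.

Under $\mathbb P_K$ the event $\mathcal E$ is an error. Given the instance and the output, it holds for at most one of the $U$ marks. Hence $\mathbb P_K(\mathcal E)\le\delta/U$. It follows that $n\ge c(U/\delta)^{2/d}$, and so $\bar T\ge cM(U/\delta)^{2/d}$. ∎

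## VII. Conclusion

We found the exact first-order cost of completely matching two large databases, together with a universal test that attains it. Separate stopping times lower the average length from $M^{4/d+o(1)}$ to order $M^{2/d}\log M$. With unmatched sequences, we found the optimal cost up to constants, whether or not the number of matches is known.

Several questions remain. Firstly, the leading constants in Theorem 4 are undetermined, and we have no closed form for $\gamma_d$. Secondly, our converse for an unknown number of matches concerns population-averaged error, so it does not describe the exponent tradeoff at fixed distributions considered in [5]. Thirdly, the parameters of our test were chosen for the asymptotic analysis and would need tuning at moderate $M$. Finally, it would be useful to treat alphabets that grow with $M$ and densities that reach the boundary of the simplex.

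## Appendix

### A. Proof of Lemma 1

Part 1 follows from (1), the bound $D\ge h^2/4$, the triangle inequality and $ax^2+by^2\ge(x+y)^2/(1/a+1/b)$.

Taylor's formula for the entropy along the segment from $P$ to $Q$ gives
$$\mathrm{GJS}(P,Q,a,b)=\frac1{2(1/a+1/b)}\int_0^1\sum_x\frac{(P(x)-Q(x))^2}{(1-y)P(x)+yQ(x)}\,\nu(dy),$$
where $\nu$ is the triangular probability law on $[0,1]$ with mode $b/(a+b)$. Comparing this with $h^2=\sum_x4(P(x)-Q(x))^2/(\sqrt{P(x)}+\sqrt{Q(x)})^2$ proves part 2.

On $\mathcal P_{p/2}$, the distance $h$ is equivalent to Euclidean distance. The perturbation in part 3 therefore changes the vector $P-Q$ by $O(\eta)\|P-Q\|_2$, and each denominator by a factor $1+O(\eta)$. This proves part 3. ∎

### B. Proof of Lemma 2

Restrict a feasible allocation on $\Pi\cap\mathsf B_{\ell'}$ to the balls of radius $\ell$ centered in $\mathsf B_{\ell'-\ell}$, and integrate over the centers. This gives $\gamma_d(\ell')\ge(1-\ell/\ell')^d\gamma_d(\ell)$. Hence $\gamma_d(\ell)$ converges to its supremum.

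Let $\Delta_x$ be the nearest-neighbor distance in $\Pi$. The allocation $a_x=2\Delta_x^{-2}$ is feasible. Every feasible allocation has $a_x\ge\Delta_x^{-2}$ when the nearest neighbor of $x$ lies in the ball. The mean of $\Delta_x^{-2}$ at a typical point is $\mu_d$, so $2\mu_d\le\gamma_d\le4\mu_d$.

Now put $\lambda=M^{-1/d}$, fix $\ell>1$, and extend $f$ by zero to the whole sphere. Let $S_z$ be the set of users within $\ell\lambda$ of a point $z$ on the sphere, and let $\omega$ be the volume of this cap. Then $M\omega\to|\mathsf B_\ell|$. Let $\Gamma(S_z)$ be the value of (5) for these users, and put
$$\bar\Gamma:=\omega^{-1}\int\Gamma(S_z)\,d\mathrm{vol}(z).$$
Restricting an optimal allocation shows that $\bar\Gamma\le\Gamma$.

Conversely, extend the optimal allocation of each $S_z$ by zero, and integrate it against $\omega^{-1}d\mathrm{vol}(z)$. A pair at distance at most $\sqrt\ell\lambda$ lies in $S_z$ for a set of $z$ of volume at least $((1-\ell^{-1/2})^d-o(1))\omega$. By superadditivity, the integrated allocation satisfies the constraint of this pair up to the same factor. Adding $4/(\ell\lambda^2)$ to every user satisfies all other constraints, by (6). Thus
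$$\bar\Gamma\le\Gamma\le\big((1-\ell^{-1/2})^{-d}+o(1)\big)\bar\Gamma+\frac{8M}{\ell\lambda^2}.\tag{22}$$

For fixed $z$, project $S_z$ to the tangent space and rescale by $1/\lambda$. The result converges in law to a Poisson process of intensity $f(z)$ on $\mathsf B_\ell$. At two distinct centers the limits are independent. By Lemma 1(2) and the continuity of $\Gamma_0$ at configurations of distinct points, $\xi(z):=\lambda^2\Gamma(S_z)$ converges in law to $\Gamma_0$ of this process.

The bound $\Gamma\le8H$, applied to $S_z$, gives
$$\xi(z)^{5/4}\le C|S_z|^2\sum_{i\ne j\in S_z}(\lambda/h_{ij})^{5/2}.$$
The right side has mean bounded uniformly in $z$ and $M$, because $f$ is bounded and $5/2<d$. Hence $\xi$ can be truncated at a large constant with uniformly small error in mean. After truncation, the variance of its integral tends to zero by asymptotic independence and bounded convergence. Rescaling the Poisson process to unit intensity, we obtain
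$$\frac{\bar\Gamma}{M^{1+2/d}}\to\int f^{1+2/d}\,\gamma_d(\ell f^{1/d})\,d\mathrm{vol}\quad\text{in mean}.$$
Letting $\ell\to\infty$ in (22) completes the proof. ∎

### C. Proof of Lemma 3

By (3), given the past, the probability that some type in round $r$ is farther than $t_r$ from its distribution is at most
$$2^{d+1}Me^{-4(L+r)}\le\delta M^{-2}e^{-4r}.$$
These bounds sum to at most $\delta/(4M^2)$. Suppose no such deviation occurs. Then every true pair is a candidate.

Suppose two candidate pairs share a sequence, and let $r$ be the first round in which one of the three sequences retires. Since $t_r$ decreases, all three radii are at most $t_r$. Their distributions are therefore pairwise within $8t_r$, and their types in round $r$ are pairwise within $10t_r$. None of them could have retired in that round, a contradiction.

For the cost, let $r_0$ be the first round with $12t_r<\Delta_i$. In a round $r\ge r_0$, an active sequence of user $i$ retires unless a deviation occurs in that round. Its expected cost is at most
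$$2\cdot4^{r_0}+\sum_{r\ge1}4^{r+1}e^{-4r}\le C\Delta_i^{-2}\big(L+\log(3/\Delta_i)\big).\qquad∎$$

### D. Proof of Lemma 4

A set of diameter less than $t$ that contains a user with $\rho_k\ge t$ contains at most $B$ users. By covering, a ball of radius $xt$, with $x\ge1$, contains at most $Cx^{d+1}B$ users with $\rho_k\ge t$. Also, all distances between users lie in $[e^{-L^2},3]$, which is covered by $O(L^2)$ dyadic intervals.

A user $k\in\mathcal N_i$ with $h_{ik}\in[t,2t)$ has $\rho_k\ge t/L^3$. There are at most $CL^{3(d+1)}B$ such users. Summing over the intervals proves the first claim.

For the second, let $I:=\{i:t\le\rho_i<2t\}$, and let $I'\subset I$ be a maximal subset with pairwise distances greater than $4t$. Then $|I|\le CB|I'|$. The balls of radius $2t$ about the points of $I'$ are disjoint, and each contains at least $B$ users with $\Delta_k\le2t$.

Choose $B$ such users in one ball. The open balls of radius $\Delta_k/2$ about them are disjoint, so $\sum_k\Delta_k^{d+1}\le(6t)^{d+1}$. Jensen's inequality gives $\sum_k\Delta_k^{-2}\ge B^{1+2/(d+1)}/(36t^2)$. Summing over $I'$,
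$$\sum_{i\in I}\rho_i^{-2}\le CB|I'|t^{-2}\le CB^{-2/(d+1)}H\le CL^{-12}H .$$
Sum over the $O(L^2)$ intervals, and use $\Delta_i^{-2}\le L^6\rho_i^{-2}$ for crowded users. ∎

### E. Proof of Theorem 3

Apply (20) to two halves of the matched users. For a sufficiently large constant $A$, the closest two matched users $i,j$ satisfy $h_{ij}\le AM^{-2/d}$ with probability at least $0.9$.

Condition on the whole instance except for which of their two positions in the second database belongs to $i$. The two possibilities are equally likely and require different outputs. By (4), the laws of the first $n$ symbols of all sequences differ by at most $\sqrt n\,h_{ij}$ in total variation. Hence the probability of succeeding without reading any sequence beyond length $n$ is at most $0.1+0.5+\sqrt n\,AM^{-2/d}$.

For $n=\lfloor cM^{4/d}\rfloor$ with $c$ small, this is at most $0.7$. The test succeeds with probability at least $0.75$, so it reads some sequence beyond length $n$ with probability at least $0.05$. For a synchronous test, this event implies $T\ge cMn$. ∎
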